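# A SHORT PROOF OF THE COMPETITIVE OPTIMALITY OF LOGARITHMIC INVESTMENT

Claude

*Autonomous unpublished manuscript*

Two investors, each with one unit of capital, face a market $X=(X_1,\dots,X_m)'\ge 0$. Independently of each other and of the market, they choose random policies $B\ge 0$ with $E\sum B_i=1$, and the one who ends up richer wins. Suppose that the portfolio $b^*$ maximizes $E\ln b'X$ and that the maximum is finite. Bell and Cover (1980) proved that the game has value $\frac12$ and that $Ub^*$ is optimal, where $U$ is an independent uniform variable on $[0,2]$. We derive their theorem in a few lines from Bernoulli's inequality. The proof needs no Kuhn–Tucker conditions, no bound on the expected ratio of the two fortunes, and no limit under an expectation.

The same lines show that if a portfolio $a$ comes within $\epsilon$ of the maximum expected logarithm, then no independent opponent beats $Ua$ with probability greater than $\frac12+\sqrt{\epsilon/2}$.

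**1. Introduction.** A *portfolio* is a vector $b\ge0$ in $\mathbb R^m$ with $\sum b_i=1$. In a market with nonnegative returns $X$ it yields the capital $b'X$, and its *growth rate* is

$$W(b)=E\ln b'X. \tag{1}$$

Kelly (1956) and Breiman (1961) showed that a maximizer $b^*$ of $W$ is best in the long run. Bell and Cover (1980, Theorem 1) showed that, when the maximum is finite, it is also best in a single contest, provided the initial capital is first exchanged for a uniform amount $U$ on $[0,2]$.

The proofs of this theorem known to us have two stages.

S1. Establish the first-order condition $E(b'X/b^{*\prime}X)\le1$ for every portfolio $b$.

S2. Use $P\{U\le r\}\le r/2$ to bound the opponent's chance of winning by half of such an expected ratio.

The analysis lies in S1. Bell and Cover (1980) obtain it from the Kuhn–Tucker theorem, which calls for differentiating (1) under the expectation, possibly at a boundary point. Bell and Cover (1988, Theorem 2) extend it to convex families of fortunes; see also Cover and Thomas (2006, Theorem 16.2.2). The shortest complete proof we know is in Ramdas (2026, Lemma 3.1 and Theorem 3.2), where S1 is proved as in Larsson, Ramdas and Ruf (2025, Proposition 2.4). One mixes $b^*$ with $b$, forms the difference quotient of the logarithm, finds its pointwise limit, bounds it uniformly from below, and applies Fatou's lemma.

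We omit S1. We keep the idea of mixing $b^*$ with a competitor and the inequality $P\{U\le r\}\le r/2$, both of which come from the work just cited. The change is to apply log-optimality directly to the opponent's conditional probability of winning. Unlike a ratio of fortunes, this quantity lies in $[0,1]$, and there the logarithm can be bounded below by a chord.

The idea is explained in §2, and the theorem is proved in §3. In §4 the argument is applied in a case where the expected ratio is infinite.

**2. A gambling digression.** Suppose that even money is offered on an event of probability $p$. A gambler with capital $1+t$ stakes $t$ and ends with either $1+2t$ or $1$. His expected logarithmic gain is

$$p\ln(1+2t)-\ln(1+t). \tag{2}$$

As Kelly (1956) observed, some stake makes this positive whenever $p>\frac12$.

Now take the event to be the opponent's victory over $Ub^*$. We shall see that adding a little of the opponent's average portfolio to $b^*$ improves the growth rate by at least (2). But $b^*$ cannot be improved, so the bet cannot be favorable. The comparison rests on the following form of Bernoulli's inequality.

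LEMMA. *If $s>0$ and $0\le q\le1$, then $1+sq\ge(1+s)^q$.*

PROOF. The convex function $q\mapsto(1+s)^q$ lies below its chord on $[0,1]$. ∎

Using a chord to compare a $[0,1]$-valued variable with a coin toss is a familiar device; see Hoeffding (1963).

**3. The competitive investment game.** Let $X\ge0$ a.s., and assume with Bell and Cover that

$$-\infty<W^*=\sup_b W(b)<\infty, \tag{3}$$

the supremum being over portfolios. Let $\mathfrak B$ be the set of random vectors $B\ge0$ in $\mathbb R^m$ with $E\sum B_i=1$. The players choose $B^{(1)},B^{(2)}\in\mathfrak B$, with $B^{(1)},B^{(2)},X$ independent, and the payoff to player 1 is $P\{B^{(1)\prime}X\ge B^{(2)\prime}X\}$. Throughout, $U$ is uniform on $[0,2]$, and $U$, $X$ and the opposing policy $B$ are independent.

THEOREM 1 (Bell and Cover). *Assume (3), and let $b^*$ be any portfolio maximizing $W$. Then*

$$P\{B'X\ge Ub^{*\prime}X\}\le\tfrac12\quad\text{for all } B\in\mathfrak B.$$

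*Consequently $Ub^*$ is optimal for both players, and the value of the game is $\frac12$.*

PROOF. Let $b=EB$, which is a portfolio, and let $q(x)=P\{B'x\ge Ub^{*\prime}x\}$. By independence, the probability to be bounded is $p=Eq(X)$. Since $W(b^*)$ is finite, we need only consider $x\ge0$ with $b^{*\prime}x>0$. From $P\{U\le r\}\le r/2$ for $r\ge0$ we get

$$q(x)\le E\,\frac{B'x}{2\,b^{*\prime}x}=\frac{b'x}{2\,b^{*\prime}x}. \tag{4}$$

By (4) and the Lemma, for every $t>0$,

$$(b^*+tb)'x\;\ge\;\bigl(1+2t\,q(x)\bigr)\,b^{*\prime}x\;\ge\;(1+2t)^{q(x)}\,b^{*\prime}x. \tag{5}$$

Put $x=X$ and take expected logarithms. The right side gives $W^*+p\ln(1+2t)$. The left side gives at most $W^*+\ln(1+t)$, because $(b^*+tb)/(1+t)$ is a portfolio. Hence

$$p\le\frac{\ln(1+t)}{\ln(1+2t)}, \tag{6}$$

and letting $t\downarrow0$ yields $p\le\frac12$.

Since $EU=1$, the policy $Ub^*$ belongs to $\mathfrak B$. By using it, player 2 holds the payoff to $p\le\frac12$, and player 1 secures at least $P\{Ub^{*\prime}X>B'X\}=1-p\ge\frac12$. ∎

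The conclusion is unaffected by the way ties are awarded. The two corollaries of Bell and Cover follow on changing one constant.

COROLLARY 1. *Under the assumptions of Theorem 1, for all $B\in\mathfrak B$ and $c>0$,*

$$P\{B'X\ge cUb^{*\prime}X\}\le\frac1{2c},\qquad P\{B'X\ge c\,b^{*\prime}X\}\le\frac1c.$$

PROOF. Let $q(x)$ be the probability of the event in question with $X$ replaced by $x$. Then (4) holds with $2$ replaced by $k$, where $k=2c$ in the first case and, by Markov's inequality, $k=c$ in the second. So (6) becomes $p\le\ln(1+t)/\ln(1+kt)$, and the right side tends to $1/k$. ∎

Optimality of $b^*$ played no part in (4) or (5). The proof therefore also measures the competitive cost of a loss in growth rate.

COROLLARY 2. *Assume (3). Let $a$ be a portfolio with $\epsilon=W^*-W(a)<\infty$, let $B\in\mathfrak B$, and put $p=P\{B'X\ge Ua'X\}$. If $p>\frac12$, then (with $0\ln0=0$)*

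$$\ln2+p\ln p+(1-p)\ln(1-p)\le\epsilon. \tag{7}$$

*In all cases, $p\le\frac12+\sqrt{\epsilon/2}$.*

PROOF. With $a$ in place of $b^*$, expected logarithms in (5) show that (2) is at most $\epsilon$ for every $t>0$. If $\frac12<p<1$, take Kelly's stake, given by $1+2t=p/(1-p)$. Then $1+t=1/(2(1-p))$, and (2) equals the left side of (7). If $p=1$, let $t\to\infty$.

The left side of (7) and its first derivative vanish at $p=\frac12$, and its second derivative is $1/(p(1-p))\ge4$. It is therefore at least $2(p-\frac12)^2$, which is Pinsker's inequality. ∎

REMARK 1. Equality can hold in (7) for each $p\in(\frac12,1)$. Let $X$ equal $(1,0)'$ with probability $p$ and $(0,1)'$ otherwise, and take $a=(\frac12,\frac12)'$ and $B=(1,0)'$. Then $B$ wins with probability $p$, while $W(a)=-\ln2$ and $W^*=p\ln p+(1-p)\ln(1-p)$. For related square-root estimates, concerning expected likelihood ratios and approximate information projections, see Lardy, Grünwald and Harremoës (2024).

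REMARK 2. Theorem 1, like the original, takes the maximizer $b^*$ as given. Its existence is a separate and standard fact, which we recall for completeness. With $M=\sum X_i$, the uniform portfolio and the bound $b'X\le M$ give $E\ln M-\ln m\le W^*\le E\ln M$, so $\ln M$ is integrable. Fatou's lemma, applied to $\ln(M/b'X)\ge0$, shows that $W$ is upper semicontinuous on the compact set of portfolios, so it attains its supremum. Uniqueness of the optimal policy is not asserted, and it fails in a market of two identical stocks.

**4. Example: Declining the St. Petersburg gamble.** Let $P\{Y=2^i\}=2^{-i}$ for $i\ge1$, and let the gamble $Y$ be sold at the price $c>0$, so that $X=(1,Y/c)'$. Bell and Cover (1980, §4) note that $b^*$ buys some of it at every price. Consider instead an investor who stays in cash, with $a=(1,0)'$ and $W(a)=0$.

For every portfolio $b$ with $b_2>0$ we have $E(b'X/a'X)=\infty$, so the estimate in S2 says nothing about this investor. Corollary 2 still applies. Since $b'X\le1+Y/c$ and $\ln(1+y)\le\sqrt y$,

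$$\epsilon=W^*\le E\sqrt{Y/c}=(1+\sqrt2)/\sqrt c.$$

Hence no opponent beats $Ua$ with probability greater than $\frac12+1.1\,c^{-1/4}$. At a high price, randomized cash is nearly optimal in the contest.

**5. Conclusions.** The theorem is Bell and Cover's; what is offered here is the argument (4)–(6). It replaces the one analytic step of the earlier proofs by Bernoulli's inequality, and the only limit left is that of an explicit function of $t$. Earlier proofs need more because they control the whole ratio of fortunes, whereas the contest does not distinguish between ratios greater than 2.

The argument also suggests why one portfolio answers both questions. An opponent who could win more than half the time would supply a favorable even-money bet, and taking that bet would increase the growth rate.
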